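# When one discrimination surface determines two covariance functions

Claude

*Autonomous unpublished manuscript*

A discrimination surface records, for every subinterval, the probability that a diseased participant has a larger asymmetry score than a control. We ask how much of the two populations can be read back from it. We work with Gaussian asymmetry curves whose covariance functions are real analytic and of rank at least 3. Within this class, two groups with a common mean have a flat surface only if they have the same law. If the curves are centered and the groups share a known variance function, then a surface that is not flat determines the covariance functions of *both* groups. For centered groups with unequal variances, we give sufficient conditions for the same conclusion when the control variance is known. The proofs rest on a logarithmic singularity of the surface on short intervals. Examples show that the flatness criterion can fail for infinitely differentiable covariances and for non-Gaussian curves.

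**KEYWORDS**
area under the curve, covariance function, fluctuating asymmetry, Gaussian process, identifiability, Mann-Whitney statistic

## 1 | INTRODUCTION

Differences between the two hemispheres of the brain have long been examined for anatomical signs of schizophrenia.[1,2] To locate such differences, Martos and de Carvalho[3] score each participant by the integrated squared difference between the left and right brain curves over an interval. They compare patients with controls through the area under the receiver operating characteristic (ROC) curve of that score. As the interval varies, these areas form the *discrimination surface*, which they estimate by a field of Mann-Whitney statistics.

A single area under the curve says little about two distributions, and it can equal 1/2 when they are very different.[4] A surface contains a continuum of such areas, which raises two questions. Does a flat surface mean that the groups are the same? And can the groups be reconstructed from a surface that is not flat? The second question looks hopeless. Even for centered Gaussian curves, the surface is one function of two variables, whereas the unknown covariances are two such functions.

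In this article, we show that this count is misleading. On short intervals, the surface has a logarithmic singularity, and its logarithmic and nonlogarithmic terms carry separate information. For Gaussian curves with analytic covariances of rank at least 3, we prove the following.

- If the groups have a common mean, the surface is flat exactly when they have the same law (Theorem 1).
- If the groups are centered and share a known variance function, then either they have the same law or the surface determines both covariances (Theorem 2). For stationary groups of this kind, one curve of areas determines two distinct autocorrelation functions.
- If the groups are centered, their variances differ, and the control variance is known, both covariances are determined under explicit sufficient conditions (Theorem 3).

To our knowledge, this inverse problem has not been studied. Related work locates regions where two processes differ,[5,6] or builds ROC curves from linear and quadratic indices of a functional marker.[7] Characterizations of equality in law through one-dimensional summaries, such as that of Maa et al,[8] use whole distributions of distances, while here each interval contributes one probability. The arcsine law[9] recovers the correlation of one Gaussian process from its signs. Descary and Panaretos[10] recover a covariance from its values near the diagonal, using analyticity among other conditions. We use the same continuation principle, but in our problem no value of either covariance off the diagonal is given.

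Three tools are borrowed: Fourier inversion for Gaussian quadratic forms,[11,12] interpolation between covariances,[13] and the spectrum of a kernel on a shrinking domain. Our Lemma 1 is a continuous version of results of Barthelmé and Usevich[14] on the last of these.

Section 2 sets out the model and Section 3 states the results. Section 4 gives examples, including two in which flatness is misleading, and Section 5 discusses what remains open. All results of Section 3 are proved in Appendices A.1 to A.4.

## 2 | DESCRIPTION OF THE MODEL

Let $X=B_{\mathrm L,D}-B_{\mathrm R,D}$ and $W=B_{\mathrm L,\bar D}-B_{\mathrm R,\bar D}$ be the left-minus-right curves, on $[0,1]$, of a diseased and a nondiseased participant. On $T=\{(a,b):0\le a<b\le1\}$, the scores and the surface are[3]

$$
Y_D(a,b)=\int_a^bX^2,\qquad Y_{\bar D}(a,b)=\int_a^bW^2,\qquad \Lambda(a,b)=P\{Y_D(a,b)>Y_{\bar D}(a,b)\}.
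$$

We call the law of $(X,W)$ a *model*. We write $\mu,\nu$ for the means and $K,L$ for the covariance functions of $X,W$. The following assumptions will be used.

(A1) $X$ and $W$ are independent Gaussian processes with continuous paths, and $\mu,\nu$ are twice continuously differentiable.

(A2) $K$ and $L$ are real analytic on a neighborhood of $[0,1]^2$, and each has rank at least 3, possibly infinite.

(A3) $\mu=\nu=0$.

Assumption A2 covers squared exponential and rational quadratic covariances. It also covers curves expanded in a finite Fourier, polynomial, or Gaussian-kernel basis, provided the rank is at least 3. Assumption A3 describes what biologists call fluctuating asymmetry,[15] and it holds once each group's mean curve has been subtracted.

The variances of level and slope at a point $c$ are

$$
k_0(c)=\operatorname{var}X(c),\qquad k_1(c)=\operatorname{var}\{X'(c)\mid X(c)\},
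$$

and $l_0,l_1$ are defined likewise for $W$. The corresponding contrasts are

$$
\tau_0=\frac{k_0-l_0}{k_0+l_0},\qquad \tau_1=\frac{k_1-l_1}{k_1+l_1}.
$$

These are ratios of analytic functions, defined outside a finite set.

Stars mark the objects of a second model. Throughout, $I$ is a nonempty open subinterval of $(0,1)$, which may be arbitrarily short. Two surfaces *agree on $I$* if they are equal at every $(a,b)\in T$ with $a,b\in I$.

## 3 | WHAT THE SURFACE DETERMINES

### 3.1 | Behavior on short intervals

Near the diagonal, a symmetric analytic kernel can be written as

$$
\Delta(s,t)=\sum_{m\ge0}\delta_m\Big(\frac{s+t}2\Big)(s-t)^{2m},
$$

with analytic coefficients $\delta_m$. The *order* of $\Delta$ is the least $m$ with $\delta_m\not\equiv0$, and that $\delta_m$ is its *leading coefficient*. By analytic continuation, only the zero kernel has infinite order. A leading coefficient has finitely many zeros in $[0,1]$.

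Put $u_m=4^m/\{(2m+1)(m+1)\}$. Let $\kappa(c)>0$ be twice the product of the densities of $X(c)$ and $W(c)$ at zero.

**Proposition 1.** *Let two models satisfy A1 and A2. Suppose $X^*$ has the mean and variance functions of $X$, and $W^*$ those of $W$. Suppose $K^*-K$ and $L^*-L$ have order at least $m\ge1$, and let $\delta$ and $\gamma$ be their $m$th coefficients. Then the following hold for all but finitely many $c\in(0,1)$, as $h\downarrow0$.*

1. *We have*
$$
(\Lambda^*-\Lambda)(c-h,c+h)=-\kappa u_m(\delta-\gamma)\,h^{2m}\log(1/h)+O(h^{2m}).
$$
2. *If A3 holds and $\delta\equiv\gamma$, then*
$$
(\Lambda^*-\Lambda)(c-h,c+h)=-\kappa u_m\delta\Big(\tau_0-\frac{3m}{m+2}\,\bar\tau_1\Big)h^{2m}+o(h^{2m}).
$$

*All functions on the right are evaluated at $c$, and $\bar\tau_1$ is the average of $\tau_1$ along the segment joining $(K,L)$ to $(K^*,L^*)$.*

The logarithm arises because the score is a square: the density of $X(c)^2-W(c)^2$ has a logarithmic peak at zero. The logarithmic term detects a change that treats the two groups differently. The next term can detect a change common to both.

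### 3.2 | Flat surfaces and one unknown group

**Theorem 1.** *Suppose all models considered satisfy A1 and A2.*

1. *Let two models have the same control law and surfaces that agree on $I$. If $X$ and $X^*$ have the same mean and variance functions, then $K^*=K$. If both models satisfy A3, the condition on the variances can be omitted.*
2. *If $\mu=\nu$, then $\Lambda=1/2$ on all subintervals of $I$ if and only if $X$ and $W$ have the same law.*

This has a consequence for testing. Given independent samples of sizes $n_D$ and $n_{\bar D}$, let $\hat\Lambda(a,b)$ be the proportion of patient-control pairs in which the patient has the larger score.[3]

**Corollary 1.** *Suppose A1 and A2 hold and $\mu=\nu$. The permutation test based on $\int_T(\hat\Lambda-1/2)^2$ is consistent against every alternative $K\ne L$, at any fixed level, as $\min(n_D,n_{\bar D})\to\infty$.*

### 3.3 | Two unknown groups

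The surface is unchanged when $X$ and $W$ are multiplied by a common constant, so some normalization is needed. We take the control variance function $l_0$ as given. The main result concerns groups that no pointwise comparison can tell apart.

**Theorem 2.** *Let a model satisfy A1 to A3, with $k_0\equiv l_0$ and $K\ne L$. Let a second model satisfy A1 to A3, with $l_0^*\equiv l_0$. If the two surfaces agree on $I$, then*

$$
K^*=K\quad\text{and}\quad L^*=L\qquad\text{on }[0,1]^2 .
$$

The condition $K\neq L$ is necessary, since every model with $K=L$ has a flat surface. The surface itself shows whether the conditions $k_0\equiv l_0$ and $K\ne L$ hold. They say that it tends to 1/2 on shrinking intervals without being flat.

**Corollary 2.** *Consider stationary models satisfying A1 to A3, and fix $\varepsilon\in(0,1)$. If the curve $h\mapsto\Lambda(0,h)$, $0<h<\varepsilon$, tends to $1/2$ at zero and is not constant, then it determines the autocorrelation functions of both groups.*

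For unequal variances, we obtain the following sufficient conditions.

**Theorem 3.** *Let two models satisfy A1 to A3, with $l_0^*\equiv l_0$ and $k_0\not\equiv l_0$, and let their surfaces agree on $I$. Then $(K^*,L^*)=(K,L)$ in each of the following cases.*

1. *$\tau_0\tau_1\le0$ on some open subinterval of $I$.*
2. *There is no integer $m\ge2$ with $\tau_0\equiv3m\tau_1/(m+2)$, and $(\tau_1-\tau_0)(\tau_1^*-\tau_0^*)\ge0$ on some open subinterval of $I$.*

The sign of $\tau_1-\tau_0$ is that of $k_1/k_0-l_1/l_0$. By Rice's formula,[16] the zeros of $X$ have intensity $\pi^{-1}(k_1/k_0)^{1/2}$. Case 2 therefore says that, apart from a countable list of exceptional relations, one further piece of information suffices: which group's left and right curves cross more often in some region.

## 4 | EXAMPLES

**Example 1.** (Squared exponential covariances)
Let the curves be centered, with $K(s,t)=\sigma_D^2\exp\{-(s-t)^2/(2\ell_D^2)\}$ and with $L$ defined likewise from $\sigma_{\bar D},\ell_{\bar D}$. If $\sigma_D=\sigma_{\bar D}$, Proposition 1 gives

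$$
\Lambda(c-h,c+h)=\frac12+\frac{\ell_D^{-2}-\ell_{\bar D}^{-2}}{3\pi}\,h^2\log(1/h)+O(h^2).
$$

Thus the rougher group tends to have the larger score on short intervals, although the groups have the same law at every point. When $\ell_D\ne\ell_{\bar D}$, Theorem 2 shows that no other model satisfying A1 to A3 with this control variance has the same surface, whether or not it is stationary. By Theorem 3, the same is true when $\sigma_D>\sigma_{\bar D}$ and $\sigma_D/\ell_D\le\sigma_{\bar D}/\ell_{\bar D}$.

**Example 2.** (Infinite differentiability is not enough)
Let $f\not\equiv0$ be a $C^\infty$ function supported in $(0,1)$, and put $f_i(x)=f(4x-i+1)$ for $i=1,\dots,4$. Let $X$ and $W$ be independent curves of the form $\sum_i\xi_if_i$, where $\xi\sim N(0,\Sigma_+)$ for $X$, $\xi\sim N(0,\Sigma_-)$ for $W$, and

$$
\Sigma_\pm=I_4+\frac14\begin{pmatrix}0&1&1&\pm1\\1&0&0&1\\1&0&0&-1\\\pm1&1&-1&0\end{pmatrix}.
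$$

The score on $[a,b]$ is $\sum_i\alpha_i\xi_i^2$, with $\alpha_i=\int_a^bf_i^2$. If $\alpha_1\alpha_4=0$, its law does not involve the entry in which $\Sigma_+$ and $\Sigma_-$ differ. Otherwise $\alpha_2=\alpha_3$. Then the map $\xi\mapsto(\xi_1,\xi_3,\xi_2,-\xi_4)$ preserves the score and exchanges the two normal laws.

Hence the two groups have the same score distribution on every interval, and $\Lambda=1/2$ wherever the scores are not identically zero. Yet even $|X|$ and $|W|$ have different laws, because $E(\xi_1^2\xi_2^2\xi_4^2)=11/8\pm1/8$.

**Example 3.** (Gaussianity cannot be dropped)
Let $W$ be a centered Gaussian curve whose covariance satisfies A2, and let $X=e^ZW_1$. Here $W_1$ is a copy of $W$, $Z$ is standard normal, and all three are independent. Then $\log Y_D-\log Y_{\bar D}$ is continuous and symmetric about zero on every interval. So $\Lambda\equiv1/2$, although $K=e^2L$.

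## 5 | DISCUSSION

Discrimination surfaces were designed to localize group differences. For the Gaussian models studied here, they also encode the dependence within each group. This matters for interpretation: as Example 1 shows, a departure from 1/2 need not reflect any difference in the size of the asymmetry at individual points.

Our results concern identification. By Proposition 1, a change of order $m$ moves the surface on short intervals by at most a multiple of $h^{2m}\log(1/h)$. Recovery from noisy local data is therefore likely to be unstable, and we claim no estimation rates.

Theorem 3 is not a complete classification. We do not know whether distinct models can share a surface and a control variance in the cases it leaves out. We also do not know whether Theorem 1 extends to unknown and unequal means. Rough covariances, such as those of the Matérn family, are a natural next case, and Example 2 shows that some condition must then replace analyticity.

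## APPENDIX A

Let $M_K(c)$ be the covariance matrix of $(X(c),X'(c),X''(c))$, with derivatives of the centered process taken in mean square. Its determinant is analytic. It is at least a positive constant times the squared Wronskian of the first three eigenfunctions of $K$. Linearly independent analytic functions have a Wronskian that is not identically zero,[17] so $M_K(c)$ is singular for only finitely many $c$.

Each argument below involves at most four covariances. We call $c\in(0,1)$ *regular* if all their matrices $M(c)$ are nonsingular, and we fix such a point. Convex combinations of these covariances are called *admissible*. Constants in $O(\cdot)$ bounds are uniform over admissible covariances. We put $k_2=\operatorname{var}\{X''(c)\mid X(c),X'(c)\}$ and define $l_2$ likewise.

We work in $L^2([-1,1],\mathrm dx/2)$, with the inner product extended bilinearly to complex functions. Let $e_j$ be the orthonormal Legendre polynomials and $P_j$ the projection on $e_j$. Write $X_h(x)=X(c+hx)$, and similarly for other functions. For a kernel $\Delta$, let $\Delta_h$ be the operator with kernel $\Delta(c+hx,c+hy)$. The trace norm is $\|\cdot\|_1$, and $\mathrm{Id}$ is the identity operator. Finally, put

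$$
\lambda_0=k_0,\qquad\lambda_1=k_1h^2/3,\qquad\lambda_2=k_2h^4/45,
$$

and define $\tilde\lambda_j$ in the same way from $l_j$.

### A.1 | Proof of Theorem 1

**Lemma 1.** *Let $K$ be admissible, and let $\rho_0\ge\rho_1\ge\cdots$ be the eigenvalues of $K_h$. For small $h$, the first three are simple, with eigenprojections $\Pi_j$, and*

$$
\rho_j=\lambda_j\{1+O(h)\},\quad\|\Pi_j-P_j\|=O(h)\quad(j=0,1,2),\qquad\sum_{j\ge3}\rho_j=O(h^6).
$$

*Moreover, $\|(\mathrm{Id}-\Pi_0)\mu_h\|=O(h)$ and $\|(\mathrm{Id}-\Pi_0-\Pi_1)\mu_h\|=O(h^2)$.*

*Proof.* Take a centered process $X$ with covariance $K$. Let $Z_0,Z_1,Z_2$ be the Gram-Schmidt orthonormalization of $X(c),X'(c),X''(c)$, and put $v_j(x)=E\{X_h(x)Z_j\}$. Taylor's formula in mean square gives

$$
v_j=h^j\{k_j^{1/2}x^j/j!+O(h)\},\qquad K_h=\sum_{j\le2}v_j\otimes v_j+R,
$$

where $R\ge0$ and $\operatorname{tr}R=O(h^6)$. Since the sum has rank 3, $\sum_{j\ge3}\rho_j\le\operatorname{tr}R$.

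For $j\le2$, put $A_j=\sum_{i\le j}v_i\otimes v_i$. Then $\|K_h-A_j\|=O(h^{2j+2})$, and the projection on the range of $A_j$ is $P_0+\cdots+P_j+O(h)$.

The nonzero eigenvalues of $A_j$ are those of the Gram matrix $N\{C+O(h)\}N$. Here $N=\operatorname{diag}(1,\dots,h^j)$ and $C$ is the Gram matrix of the functions $k_i^{1/2}x^i/i!$, $i\le j$. The inverse of $N\{C+O(h)\}N$ has norm $h^{-2j}\{(C^{-1})_{jj}+O(h)\}$. Also, $1/(C^{-1})_{jj}$ is the squared distance from $k_j^{1/2}x^j/j!$ to the polynomials of lower degree, which is $k_0$, $k_1/3$, or $k_2/45$. So the least nonzero eigenvalue of $A_j$ is $\lambda_j\{1+O(h)\}$, and Weyl's inequality gives the claim about $\rho_j$.

By the Davis-Kahan theorem,[18] a perturbation moves a spectral projection by at most a constant times its norm divided by the spectral gap. Hence $\Pi_0+\cdots+\Pi_j$ is within $O(h^2)$ of the projection on the range of $A_j$. This proves the claim about $\Pi_j$. The last assertion follows because $\mu_h$ is within $O(h)$ of the span of $v_0$, and within $O(h^2)$ of the span of $v_0,v_1$. □

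**Lemma 2.** *For $m\ge1$, let $U_m$ be the operator with kernel $(x-y)^{2m}$, and put $u_{jk}=\langle e_j,U_me_k\rangle$.*

1. *If $\Delta$ has order at least $m$, then $\|\Delta_h-\delta_m(c)h^{2m}U_m\|_1=O(h^{2m+1})$.*
2. *We have $\operatorname{tr}U_m=0$, $(-1)^ju_{jk}\ge0$, and $u_{jk}=0$ for $j+k>2m$. Moreover,*
$$
u_{00}=u_m,\qquad u_{11}=-\frac{3m}{m+2}\,u_m .
$$

*Proof.* The Taylor series of $\Delta$ at $(c,c)$ converges absolutely near that point. Its terms of total degree at most $2m$ sum to $\delta_m(c)(s-t)^{2m}$. Each kernel $x^iy^j$ has trace norm at most 1, so part 1 follows.

The trace of $U_m$ vanishes because its kernel vanishes on the diagonal. By Rodrigues' formula, $\langle x^i,e_j\rangle\ge0$, and it is zero unless $i-j$ is even and nonnegative. The binomial expansion of $(x-y)^{2m}$ now gives the signs and the vanishing entries.

For independent uniform $x,y$ on $[-1,1]$, the variable $r=|x-y|/2$ has density $2(1-r)$, and $E(xy\mid r)=(1-r)^2/3-r^2$. Hence $u_{00}=E(2r)^{2m}$ and $u_{11}=E[(2r)^{2m}\{(1-r)^2-3r^2\}]$. These beta integrals have the stated values. □

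We next differentiate the surface. For an admissible pair $(K,L)$ and real $z$, put $G=(\mathrm{Id}-izK_h)^{-1}$ and $\tilde G=(\mathrm{Id}+izL_h)^{-1}$. Both have norm at most 1. The characteristic function of $(\|X_h\|^2-\|W_h\|^2)/2$ is

$$
\phi(z)=\det(\mathrm{Id}-izK_h)^{-1/2}\det(\mathrm{Id}+izL_h)^{-1/2}\exp\Big\{\frac{iz}2\big(\langle\mu_h,G\mu_h\rangle-\langle\nu_h,\tilde G\nu_h\rangle\big)\Big\},
$$

with principal roots taken eigenvalue by eigenvalue. The exponential has modulus at most 1, so Lemma 1 gives

$$
|\phi(z)|\le C\omega(z),\qquad\omega(z)=\{(1+|z|)(1+|z|h^2)(1+|z|h^4)\}^{-1}.
$$

Splitting the range at $|z|=1$, $h^{-2}$, and $h^{-4}$ shows that

$$
\int\omega=O\{\log(1/h)\},\qquad\int|z|\,\omega=O\{h^{-2}\log(1/h)\}.\tag{1}
$$

The inversion formula[11] reads

$$
\Lambda(c-h,c+h)=\frac12+\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Im}\phi(z)}z\,\mathrm dz.\tag{2}
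$$

By (1), we may differentiate under the integral along segments of admissible pairs. The derivatives with respect to $K_h$ and $L_h$, in a direction $S$, are $J(S)$ and $-\tilde J(S)$, where

$$
\begin{aligned}
J(S)&=\frac1{4\pi}\int\phi\,\{\operatorname{tr}(SG)+iz\langle G\mu_h,SG\mu_h\rangle\}\,\mathrm dz,\\
\tilde J(S)&=\frac1{4\pi}\int\phi\,\{\operatorname{tr}(S\tilde G)-iz\langle\tilde G\nu_h,S\tilde G\nu_h\rangle\}\,\mathrm dz .
\end{aligned}
$$

These integrals are real, since replacing $z$ by $-z$ conjugates the integrands. Let a subscript $\theta$ refer to the pair $(K_\theta,L_\theta)=(1-\theta)(K,L)+\theta(K^*,L^*)$. For two models with the same means,

$$
(\Lambda^*-\Lambda)(c-h,c+h)=\int_0^1\big[J_\theta\{(K^*-K)_h\}-\tilde J_\theta\{(L^*-L)_h\}\big]\,\mathrm d\theta.\tag{3}
$$

**Lemma 3.** *For admissible pairs, $|J(S)|\le C\|S\|_1\log(1/h)$ and $J(U_m)=-\kappa u_m\log(1/h)+O(1)$. The same statements hold for $\tilde J$.*

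*Proof.* By Lemma 1,

$$
\|G\mu_h\|\le C\{(1+|z|)^{-1}+h(1+|z|h^2)^{-1}+h^2\}.
$$

Hence $\int|z|\,\omega\,\|G\mu_h\|^2=O(1)$, and the mean contributes $O(\|S\|_1)$ to $J(S)$. The first claim now follows from (1).

For the second claim, the ranges $|z|<1$ and $|z|>h^{-2}$ contribute $O(1)$. In the remaining range, put $\epsilon(z)=|z|^{-1}+|z|h^2$, so that $\epsilon\ge2h$. Lemma 1 gives $G=\mathrm{Id}-P_0+O(\epsilon)$. By Lemma 2, $\operatorname{tr}(U_mG)=-u_m+O(\epsilon)$.

Split $\phi$ into the factor from the leading eigenvectors of $K_h,L_h$ and the factor from their orthogonal complements. The latter is the characteristic function of a variable with absolute mean $O(h^2)$, so it equals $1+O(|z|h^2)$. The former equals

$$
\frac1{|z|}\Big[(k_0l_0)^{-1/2}\exp\Big\{-\frac{\mu(c)^2}{2k_0}-\frac{\nu(c)^2}{2l_0}\Big\}+O(\epsilon)\Big]=\frac{\pi\kappa+O(\epsilon)}{|z|}.
$$

Since $\int_1^{h^{-2}}\epsilon(z)\,\mathrm dz/z=O(1)$, integration gives the claim. The proof for $\tilde J$ is identical. □

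*Proof of Proposition 1, part 1.* The means and variances do not depend on $\theta$, so neither does $\kappa$. Insert Lemmas 2 and 3 into (3). The remainders from Lemma 2 contribute $O\{h^{2m+1}\log(1/h)\}$. □

*Proof of Theorem 1.* Suppose the means and variances agree and $K^*\ne K$. Then $K^*-K$ has a finite order $m\ge1$. Choose a regular $c\in I$ at which its leading coefficient is nonzero. Part 1 of Proposition 1, with $\gamma=0$, shows that the surfaces differ at $(c-h,c+h)$ for small $h$. This proves the first assertion.

By continuity of the paths, $\Lambda(c-h,c+h)\to P\{X(c)^2>W(c)^2\}$ at regular points. Under A3, this reads

$$
\lim_{h\downarrow0}\Lambda(c-h,c+h)=\frac2\pi\arctan(k_0/l_0)^{1/2}.\tag{4}
$$

So the surface and $l_0$ determine $k_0$ on $I$, and by analyticity on $[0,1]$. This completes part 1.

For part 2, equal laws give $\Lambda\equiv1/2$ by symmetry. Conversely, let $\mu=\nu$, and put $V_\pm=X(c)\pm W(c)$. The variable $V_-$ is centered. Given $V_-=v$, the variable $V_+$ is normal with mean $2\mu(c)+\tau_0v$ and a variance $s^2>0$ that does not depend on $v$. Pairing $v$ with $-v$ gives

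$$
P(V_+V_->0)=\frac12E\Big\{\Phi\Big(\frac{\tau_0|V_-|+2\mu(c)}s\Big)+\Phi\Big(\frac{\tau_0|V_-|-2\mu(c)}s\Big)\Big\},
$$

where $\Phi$ is the standard normal distribution function. This equals $1/2$ only if $\tau_0(c)=0$. Flatness therefore forces $k_0\equiv l_0$. Part 1, applied with $X^*$ an independent copy of $W$, gives $K=L$. □

*Proof of Corollary 1.* On each interval the scores have continuous laws, so $\Lambda$ is continuous on $T$. By Theorem 1, $\int_T(\Lambda-1/2)^2>0$. The estimator $\hat\Lambda$ is pointwise unbiased, with variance at most $1/\{4\min(n_D,n_{\bar D})\}$. Hence the test statistic converges in probability to this positive number.

Almost surely, there are no ties at almost every point of $T$. The usual Mann-Whitney variance formula then shows that the statistic has permutation mean $(n_D+n_{\bar D}+1)/(24n_Dn_{\bar D})$, which tends to zero. By Markov's inequality, the permutation $P$-value tends to zero in probability. □

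### A.2 | Auxiliary results

From now on, A3 is in force. The derivative of the surface under a change common to both covariances is

$$
F(S)=J(S)-\tilde J(S)=\frac1{4\pi}\int\phi\operatorname{tr}\{S(G-\tilde G)\}\,\mathrm dz .
$$

Put $g_j=(1-iz\lambda_j)^{-1}$ and $\tilde g_j=(1+iz\tilde\lambda_j)^{-1}$ for $j\le2$, and $g_j=\tilde g_j=1$ for $j\ge3$. Let $\phi^0=\prod_{j\le2}g_j^{1/2}\tilde g_j^{1/2}$. For $|z|\le h^{-5}$, we have $|z|\sum_{j\ge3}\rho_j=O(h)$. In that range, Lemma 1 therefore gives

$$
\Big\|G-\sum_jg_jP_j\Big\|+\Big\|\tilde G-\sum_j\tilde g_jP_j\Big\|=O(h),\qquad|\phi-\phi^0|=O(h)\,\omega.\tag{5}
$$

Outside that range,

$$
\int_{|z|>h^{-5}}\omega=O(h^4),\qquad\int_{|z|>h^{-5}}|z|\,\omega=O(h^{-1}).\tag{6}
$$

**Lemma 4.** *The quantity $F(U_m)$ is bounded uniformly over admissible pairs and small $h$. For each pair,*

$$
\lim_{h\downarrow0}F(U_m)=-\kappa u_m\Big(\tau_0-\frac{3m}{m+2}\,\tau_1\Big).
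$$

*Proof.* By (1), (5), and (6),

$$
4\pi F(U_m)=\sum_{j\le2}u_{jj}\int\phi^0(g_j-\tilde g_j)\,\mathrm dz+O\{h\log(1/h)\}.
$$

Here $g_j-\tilde g_j=iz(\lambda_j+\tilde\lambda_j)g_j\tilde g_j$. The integral for $j=2$ is at most $C\int\omega\min(1,|z|h^4)=O\{h^2\log(1/h)\}$ in modulus.

Put $y=z$ for $j=0$, and $y=zh^2/3$ for $j=1$. In both cases, the integrand with respect to $y$ is bounded by $C/(1+y^2)$. Write $q_j(y)=1-i(k_j-l_j)y+k_jl_jy^2$. By dominated convergence, the two integrals tend to

$$
(k_0+l_0)\int iy\,q_0^{-3/2}\,\mathrm dy\qquad\text{and}\qquad\frac{k_1+l_1}{(k_0l_0)^{1/2}}\int i\operatorname{sgn}(y)\,q_1^{-3/2}\,\mathrm dy .
$$

For $A>0$ and $\operatorname{Re}B>-2A$, we have the elementary integrals

$$
\int_0^\infty\frac{\mathrm dy}{(1+By+A^2y^2)^{3/2}}=A\int_0^\infty\frac{y\,\mathrm dy}{(1+By+A^2y^2)^{3/2}}=\frac2{B+2A}.
$$

They show that the two limits are $-4\tau_0(k_0l_0)^{-1/2}$ and $-4\tau_1(k_0l_0)^{-1/2}$. Under A3, $\kappa=1/\{\pi(k_0l_0)^{1/2}\}$. Lemma 2 completes the proof. □

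*Proof of Proposition 1, part 2.* By Lemmas 2 and 3, the right side of (3) equals

$$
\delta(c)h^{2m}\int_0^1F_\theta(U_m)\,\mathrm d\theta+O\{h^{2m+1}\log(1/h)\}.
$$

Apply Lemma 4 and dominated convergence, noting that $\kappa$ and $\tau_0$ do not depend on $\theta$. □

The limit in Lemma 4 vanishes when $\tau_0=\tau_1=0$. The next lemma finds the first surviving term. It shows that this term is nonzero and carries no logarithm, however closely the two groups agree.

**Lemma 5.** *Suppose $K-L$ and $K^*-L^*$ have the same finite order $p\ge1$ and the same leading coefficient $d$, with $d(c)\neq0$. Let $\Gamma$ be a symmetric analytic kernel of finite order $m\ge1$, with leading coefficient $\gamma$. Then, for some $\beta>0$,*

$$
\int_0^1F_\theta(\Gamma_h)\,\mathrm d\theta=-\gamma(c)\,d(c)\,h^{2m+2p-2}\{\beta+o(1)\}.
$$

*Proof.* Each $K_\theta-L_\theta$ has order $p$ and leading coefficient $d$. We prove the expansion for fixed $\theta$, which we drop from the notation. All bounds will be uniform in $\theta$, so the result follows by dominated convergence.

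If $p=1$, then $\tau_0=0$ and $k_1-l_1=-2d(c)$. The claim follows from Lemmas 2 to 4.

Now let $p\ge2$. Exchanging the groups changes the signs of both $F$ and $d$. So we may assume $d(c)>0$, and for the same reason $F=0$ at the pair $(L,L)$. Differentiating along the pairs $(L+\eta(K-L),L)$ gives

$$
F(\Gamma_h)=\int_0^1H_\eta\{\Gamma_h,(K-L)_h\}\,\mathrm d\eta,
$$

where

$$
H(S,V)=\frac1{4\pi}\int iz\phi\Big[\tfrac12\operatorname{tr}(VG)\operatorname{tr}\{S(G-\tilde G)\}+\operatorname{tr}(SGVG)\Big]\mathrm dz .
$$

By (1), $|H(S,V)|\le C\|S\|_1\|V\|_1h^{-2}\log(1/h)$. In view of Lemma 2, it suffices to show that $h^2H_\eta(U_m,U_p)$ is uniformly bounded and has a strictly negative limit for each $\eta$.

For the pair indexed by $\eta$, we have $\lambda_0=\tilde\lambda_0$ and $\lambda_1=\tilde\lambda_1$. Put $r=\tilde\lambda_2/\lambda_2$. If $p\ge3$, the two matrices $M(c)$ coincide and $r=1$. If $p=2$, they differ only in the last diagonal entry, by $24\eta\,d(c)$, so $0<r\le1$.

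Let $u_{jk}$ and $w_{jk}$ be the entries of $U_m$ and $U_p$, and put $w_{\ge i}=\sum_{j\ge i}w_{jj}$. By (1), (5), and (6),

$$
4\pi H(U_m,U_p)=\int iz\phi^0\sum_{j,k}\Big\{\tfrac12w_{jj}u_{kk}\,g_j(g_k-\tilde g_k)+u_{jk}w_{jk}\,g_jg_k\Big\}\mathrm dz+O\{h^{-1}\log(1/h)\}.\tag{7}
$$

The sum is finite. Multiply (7) by $\lambda_0\lambda_1$, which is a positive multiple of $h^2$, and sort the terms by $\min(j,k)$.

*Terms with $\min(j,k)=0$.* Each contains $g_0$ or $\tilde g_0$, so its integrand is $O(\omega)$. After multiplication by $\lambda_0\lambda_1$, these terms tend to zero.

*Terms with $\min(j,k)=1$.* Put $y=z\lambda_1$. Then

$$
\lambda_0\lambda_1z\phi^0\,\mathrm dz=\chi_1(y)\operatorname{sgn}(y)(1+y^2)^{-1/2}\,\mathrm dy,
$$

where $|\chi_1|\le1$ and $\chi_1(y)\to1$ for $y\ne0$. Each term contains a further factor bounded by $2(1+y^2)^{-1/2}$, so dominated convergence applies. We have $g_1=(1-iy)^{-1}$ and $\tilde g_1=(1+iy)^{-1}$, while $g_2,\tilde g_2\to1$. Using

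$$
\int_0^\infty y(1+y^2)^{-3/2}\,\mathrm dy=1,\qquad\int_0^\infty y(1+y^2)^{-5/2}\,\mathrm dy=\tfrac13,
$$

we obtain the limit

$$
-2u_{11}\big(\tfrac13w_{11}+w_{\ge2}\big)-\tfrac43u_{11}w_{11}-4\sum_{k\ge2}u_{1k}w_{1k}=2u_{11}w_{00}-4\sum_{k\ge2}u_{1k}w_{1k}.\tag{8}
$$

The equality uses $\operatorname{tr}U_p=0$. By Lemma 2, $u_{11}<0<w_{00}$ and $u_{1k}w_{1k}\ge0$. So (8) is strictly negative.

*Terms with $\min(j,k)\ge2$.* Put $y=z\lambda_2$, $g=(1-iy)^{-1}$, $\tilde g=(1+iry)^{-1}$, and $\psi=g^{1/2}\tilde g^{1/2}$. Then

$$
\lambda_0\lambda_1z\phi^0\,\mathrm dz=\chi_2(y)\,\psi(y)\,\mathrm dy/y,
$$

where $\chi_2$ is even, takes values in $[0,1]$, and tends to 1 for $y\neq0$. The terms in question sum to

$$
\zeta(y)=\tfrac12u_{22}(g-\tilde g)(w_{22}g+w_{\ge3})+u_{22}w_{22}g^2+2g\sum_{k\ge3}u_{2k}w_{2k}+\sum_{j,k\ge3}u_{jk}w_{jk}.
$$

The real part of $\psi\zeta$ is even and contributes nothing. The function $\operatorname{Im}(\psi\zeta)/y$ is bounded near zero and is $O(y^{-2})$ at infinity. Dominated convergence gives the limit

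$$
-\int\operatorname{Im}(\psi\zeta)\,\frac{\mathrm dy}y.\tag{9}
$$

We show that (9) is nonpositive.

If $p\ge3$, then $r=1$. The integrals of $(1+y^2)^{-3/2}$ and $(1+y^2)^{-5/2}$ over $(0,\infty)$ are $1$ and $2/3$, so (9) equals

$$
-2u_{22}(2w_{22}+w_{\ge3})-4\sum_{k\ge3}u_{2k}w_{2k}.
$$

By Lemma 2, $u_{22}\ge0$ and $u_{2k}w_{2k}\ge0$. Also, $2w_{22}+w_{\ge3}=w_{22}-w_{00}-w_{11}\ge0$, because $w_{22}\ge0$ and $-w_{11}=3p\,w_{00}/(p+2)\ge w_{00}$. So (9) is nonpositive.

If $p=2$, then $w_{jk}=0$ for $j+k>4$, and $\zeta=u_{22}w_{22}(3g^2-g\tilde g)/2$. The functions $\psi g^2$ and $\psi g\tilde g$ are characteristic functions of differences of scaled chi-squared variables. By the inversion formula used in (2), the limit (9) equals $-\pi u_{22}w_{22}(3p_1-p_2)$, where

$$
p_1=P(\chi_5^2>r\chi_1^2)-\tfrac12,\qquad p_2=P(\chi_3^2>r\tilde\chi_3^2)-\tfrac12,
$$

and the chi-squared variables are independent. Stochastic ordering gives $p_1\ge p_2$, and $r\le1$ gives $p_2\ge0$. So (9) is again nonpositive.

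The sum of (8) and (9) is therefore strictly negative. The dominating functions used above can be chosen independently of $\theta$ and $\eta$, which gives the required uniform bound. □

### A.3 | Proof of Theorem 2

By (4), all four covariances have the same variance function. Hence the two models have the same $\kappa$. Let $p\ge1$ be the order of $K-L$, and let $d$ be its leading coefficient. Compare $(K,L)$ with $(L,L)$, whose surface is flat. Part 1 of Proposition 1 gives

$$
\Lambda(c-h,c+h)-\tfrac12=-\kappa u_p\,d(c)\,h^{2p}\log(1/h)+O(h^{2p}).
$$

Thus the surface is not flat on $I$, and so $K^*\ne L^*$. The same expansion for the starred model shows that $K^*-L^*$ also has order $p$. Its leading coefficient equals $d$ on $I$, and hence everywhere.

Put $\Gamma=L^*-L$ and $\Theta=(K^*-L^*)-(K-L)$, so that $K^*-K=\Gamma+\Theta$. Both kernels vanish on the diagonal. Choose a regular $c\in I$ at which $d$ is nonzero, as are the leading coefficients of whichever of $\Gamma,\Theta$ are nonzero. Since the surfaces agree on $I$, equation (3) gives, for all small $h$,

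$$
\int_0^1J_\theta(\Theta_h)\,\mathrm d\theta+\int_0^1F_\theta(\Gamma_h)\,\mathrm d\theta=0.\tag{10}
$$

If $\Theta$ is nonzero, of order $q$, then by Lemmas 2 and 3 the first term is asymptotic to a nonzero multiple of $h^{2q}\log(1/h)$. If $\Gamma$ is nonzero, of order $m$, then by Lemma 5 the second term is asymptotic to a nonzero multiple of $h^{2m+2p-2}$.

Neither term can vanish alone, and the logarithm prevents them from canceling. So (10) forces $\Theta=\Gamma=0$, that is, $K^*=K$ and $L^*=L$. □

*Proof of Corollary 2.* Take two stationary models with the given curve. In each, multiply both groups by a common constant so that the control variance is 1. By (4), the diseased variance is then also 1. The curve is not constant, so $K\ne L$. By stationarity, the surfaces agree on $(0,\varepsilon)$, and Theorem 2 applies. □

### A.4 | Proof of Theorem 3

By (4), $k_0^*\equiv k_0$, so $\tau_0^*\equiv\tau_0\not\equiv0$. Suppose the two models differ. Let $m\ge1$ be the smaller of the orders of $K^*-K$ and $L^*-L$, and let $\delta,\gamma$ be their $m$th coefficients. Part 1 of Proposition 1 and analyticity give $\delta\equiv\gamma$, and this function is not identically zero. Part 2 then gives

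$$
\tau_0=\frac{3m}{m+2}\,\bar\tau_1\tag{11}
$$

at all but finitely many points of $I$. We also discard the finitely many zeros of $\tau_0$ and $\delta$.

If $m\ge2$, then $k_1$ and $l_1$ are constant along the segment, so $\bar\tau_1=\tau_1$. By (11) and analyticity, $\tau_0\equiv3m\tau_1/(m+2)$. In particular, $\tau_0\tau_1>0$ at the retained points. This is excluded in both cases of the theorem.

If $m=1$, the slope contrast of the pair $(K_\theta,L_\theta)$ is

$$
\tau_{1,\theta}=\frac{k_1-l_1}{k_1+l_1-4\theta\delta},
$$

and the denominator is positive for $0\le\theta\le1$. By (11), the average of $\tau_{1,\theta}$ is $\tau_0\ne0$. Hence $k_1\ne l_1$, and $\tau_{1,\theta}$ is strictly monotone in $\theta$ with constant sign. Its average $\tau_0$ therefore has the sign of $\tau_1$ and lies strictly between $\tau_1$ and $\tau_1^*$. At all retained points,

$$
\tau_0\tau_1>0\qquad\text{and}\qquad(\tau_1-\tau_0)(\tau_1^*-\tau_0^*)<0 .
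$$

The first inequality is excluded in case 1 and the second in case 2. So the models coincide. □
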